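\documentclass{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{propn}{Proposition}

\title{Approximation Thresholds for Stable \\Graph Colorings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Kun, Powers and Reyzin proved that it is NP-hard to decide whether a network
anti-coordination game with $k$ colors has a strict pure equilibrium (on
undirected graphs) or any pure equilibrium (on directed graphs). We ask how much
approximation this hardness survives. For directed graphs with parallel edges
allowed, we prove a dichotomy: for every $k\ge2$ and rational $\gamma\ge1$,
either a $\gamma$-approximate pure equilibrium always exists, or deciding its
existence is NP-complete. For even $k\ge4$ the change occurs exactly at
$\gamma=k/(k-2)$, a factor that we attain in polynomial time. For odd $k$ it
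occurs between $(k+1)/(k-1)$ and $k/(k-2)$. For two colors we also prove gap
versions of both hardness theorems on simple graphs. In directed graphs, it is
NP-hard to find a $(7-\varepsilon)$-approximate equilibrium even when an exact
one exists. In undirected graphs, it is NP-hard to find a strict equilibrium even
when some coloring lets every vertex differ from a $1-\varepsilon$ fraction of
its neighbors, and this gap is optimal.
\end{abstract}

\section{Introduction}

A radio station choosing a frequency, or a shop choosing what to stock, does best
by avoiding the choices of those around it. Such situations are modeled by a game
on a graph, in which each vertex picks one of $k$ colors and earns one unit for
each neighbor of another color. When the edges are directed, a vertex counts only
its out-neighbors.

Kun, Powers and Reyzin~\cite{KPR13} call the pure equilibria of this game
\emph{stable colorings}. Their two main theorems say that, for every $k\ge2$, it
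is NP-complete to decide whether an undirected graph has a strictly stable
$k$-coloring, and whether a directed graph has a stable $k$-coloring.

These theorems concern players who react to any gain, however small. If changing
one's choice takes effort, it is more natural to ask for a coloring in which no
vertex can multiply its payoff by more than some factor $\gamma$. Likewise, one
might hope that strict equilibria become easy to find when there is a coloring
that every player prefers by a wide margin.

In this paper we strengthen both theorems so that they cover these relaxations,
in several cases up to the exact point where a polynomial-time algorithm takes
over. In the language of graph theory, our results concern \emph{majority
colorings} of directed graphs and \emph{strictly unfriendly partitions} of
undirected ones.

\subsection{Previous work}

Approximate equilibria of the directed game were studied by
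Carosi~et~al.~\cite{CFM17}. For $k\ge3$ they attain a factor equal to the maximum
outdegree, and they obtain constant factors under a degree condition or with
logarithmically many colors. D'Ascenzo~et~al.~\cite{DDFM24} give further
algorithms, along with hardness results for exact and approximate equilibria. To
our knowledge, matching hardness and algorithmic factors for graphs of
unrestricted degree were not known for any $k\ge3$.

A separate line of work asks for colorings in which each vertex shares its color
with only a small fraction of its out-neighbors. Kreutzer~et~al.~\cite{KOSZW17}
achieve the fraction $1/2$ with four colors by a greedy method. They conjecture
that three colors suffice; see~\cite{BM26} for recent progress.
Gir\~ao~et~al.~\cite{GKP17} and Knox and \v{S}\'amal~\cite{KS18} show that the
fraction $2/k$ is achievable with $k$ colors, and a regular tournament shows that
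this is best possible for even $k$~\cite{KS18}. The case $k=3$ appears in
Alon~\cite{Alon06}. The method is to minimize a potential weighted by a Perron
eigenvector, whose entries can be exponentially far apart.
Proposition~\ref{prop:alg} modifies it to run in polynomial time, and
Proposition~\ref{prop:threshold} restates the known bounds in terms of
equilibria.

The hardness results closest to ours are those of
Bang-Jensen~et~al.~\cite{BBHY18} on partitions that reduce outdegrees. Their
Theorem~4.6 implies that, with two colors, deciding the existence of a
$\gamma$-approximate equilibrium is NP-hard for every $\gamma$, so that case of
our dichotomy is not new. For $k\ge3$ they show that deciding whether a
$k$-partition can reduce all outdegrees by $r$ is NP-complete when $k<2r$ and
polynomial when $k\ge2r$. Reductions of this kind, which force a coloring to be
proper, give hardness for $\gamma<1+1/\lfloor k/2\rfloor$. For even $k$ they
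cannot go further, because the next case, outdegree $k/2$, is polynomial.

For strictly stable colorings, Jain~et~al.~\cite{JST26} prove hardness on
subcubic graphs for $k\in\{2,3\}$ and give lower bounds under the Exponential
Time Hypothesis. They consider the exact problem. Our gap version uses the theory
of promise constraint satisfaction~\cite{AGH17,BBKO21}.

\subsection{Results}

We prove the five statements below, of which the second and third are the main
ones.

\begin{enumerate}
\item \emph{For all $k\ge3$, a $\frac{k}{k-2}$-stable $k$-coloring of a directed
multigraph can be found in polynomial time.}\\
In this coloring at most a $2/k$ fraction of the edges leaving each vertex are
monochromatic.

\item \emph{For every $\varepsilon>0$, it is NP-hard to find a strictly stable
$2$-coloring of an undirected graph, even if one exists in which every vertex
differs from a $1-\varepsilon$ fraction of its neighbors.}\\
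The problem becomes easy if $\varepsilon=0$ or if strictness is dropped.

\item \emph{For all $k\ge2$ there is a threshold $\gamma_k\le\infty$ such that
every directed multigraph has a $\gamma$-stable $k$-coloring if
$\gamma\ge\gamma_k$, and deciding existence is NP-complete for every rational
$1\le\gamma<\gamma_k$. For even $k\ge4$ we have $\gamma_k=\frac{k}{k-2}$.}\\
With the first result, this settles the complexity of approximate pure equilibria
in multigraphs for every even $k$. With four colors, for example, factor $2$ is
easy and every smaller factor is hard. For odd $k$ we know only that
$\frac{k+1}{k-1}\le\gamma_k\le\frac{k}{k-2}$.

\item \emph{For even $k\ge4$, deciding whether the fraction $2/k$ in the first
result can be lowered to any fixed smaller positive rational is NP-complete, even
in simple directed graphs.}

\item \emph{For every $1\le\gamma<7$, it is NP-hard to distinguish simple
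directed graphs that have a stable $2$-coloring from those with no
$\gamma$-stable $2$-coloring.}\\
We also record the analogous statement for $k\ge3$ and
$\gamma<1+1/\lfloor k/2\rfloor$.
\end{enumerate}

\section{Preliminaries}

All graphs are finite and loopless, and undirected graphs are simple. In a
\textbf{directed multigraph} $G=(V,E)$ we write $w(u,v)$ for the number of edges
from $u$ to $v$, and $d(v)$ for the outdegree of $v$. The input lists every edge,
so multiplicities are integer weights written in unary. If $w\le1$, then $G$ is
\textbf{simple}. An undirected edge is treated as two opposite directed edges.

Given a coloring $c:V\to\{1,\dots,k\}$, let $n_j(v)$ be the number of edges from
$v$ to vertices of color $j$. The monochromatic edges leaving $v$ are its
\textbf{conflicts}, and its \textbf{payoff} is
\[
  \mu_c(v):=d(v)-n_{c(v)}(v).
\]
For $\gamma\ge1$, the vertex $v$ is \textbf{$\gamma$-stable} if
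\[
  d(v)-n_j(v)\le\gamma\,\mu_c(v)\qquad\text{for all } j\ne c(v).
\]
It is \textbf{stable} if this holds with $\gamma=1$, and \textbf{strictly stable}
if moreover all these inequalities are strict. A coloring has one of these
properties when all of its vertices do. In a \textbf{$\beta$-majority} coloring,
every vertex $v$ has at most $\beta d(v)$ conflicts.\\

\noindent\textbf{Vertices of small outdegree}\ \
Suppose that $1\le d(v)\le r<k$ and $\gamma(r-1)<r$. Then
\begin{equation}\label{eq:small}
  v\text{ is $\gamma$-stable if and only if it has no conflicts.}
\end{equation}
Indeed, some color is missing from the out-neighbors of $v$, so the payoff $d(v)$
is available to it, while a conflict gives
$\gamma\mu_c(v)\le\gamma(d(v)-1)<d(v)$.\\

\noindent\textbf{Tournaments and triples}\ \
For odd $m$, let $T_m$ be the tournament on $\mathbb{Z}_m$ with edges from $i$ to
$i+1,\dots,i+(m-1)/2$. For even $m$, obtain $T_m$ by deleting a vertex of
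$T_{m+1}$. All outdegrees in $T_m$ are at most $\lfloor m/2\rfloor$. Two of our
reductions start from the NP-complete \textbf{set splitting}
problem~\cite{Lovasz73}: given a family of $3$-element subsets of a set $X$,
decide whether $X$ has a $2$-coloring in which none of them is monochromatic.

\section{Approximately stable colorings}

We begin with the algorithm. It is the potential argument
of~\cite{Alon06,GKP17,KS18}, with the eigenvector replaced by a damped version of
it, as in PageRank~\cite{BP98}. The damping makes every step gain a fixed amount.
It costs nothing in the guarantee because conflicts are counted by integers.

\begin{propn}\label{prop:alg}
For all $k\ge3$, a $\frac2k$-majority $k$-coloring of a directed multigraph can
be found in polynomial time. Every such coloring is $\frac{k}{k-2}$-stable.
\end{propn}

\begin{proof}
Let $G$ have $n$ vertices and maximum outdegree $\Delta$. The nonnegative matrix
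$P$ with entries $w(u,v)/(d(u)+1)$ has row sums less than $1$. Hence the row
vector $q=\mathbf{1}(I-P)^{-1}=\sum_{t\ge0}\mathbf{1}P^t$ is positive, and it can
be computed exactly in polynomial time. Put $p_v=q_v/(d(v)+1)$. The identity
$q=\mathbf{1}+qP$ reads
\begin{equation}\label{eq:weights}
  (d(v)+1)\,p_v=1+\sum_u p_u\,w(u,v).
\end{equation}
Summing over $v$ gives $\sum_v p_v=n$. The potential
$\Phi(c)=\sum_u p_u\,n_{c(u)}(u)$ therefore lies between $0$ and $n\Delta$.

Suppose that $v$ has $s>2d(v)/k$ conflicts, so that $ks\ge2d(v)+1$. If $v$ is
given color $j$, the edges entering and leaving $v$ contribute
\[
  C_j=p_v\,n_j(v)+\sum_{u:\,c(u)=j}p_u\,w(u,v)
\]
to $\Phi$. Their present contribution is at least $sp_v$. By~\eqref{eq:weights},
\[
  \sum_{j=1}^k C_j=(2d(v)+1)\,p_v-1\le ksp_v-1.
\]
So moving $v$ to the color with the least $C_j$ lowers $\Phi$ by at least $1/k$.
Starting from any coloring, we reach a $\frac2k$-majority coloring within
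$kn\Delta$ such moves. In that coloring $\mu_c(v)\ge\frac{k-2}{k}d(v)$, and no
color pays more than $d(v)$. \hfill$\square$
\end{proof}

Let $\gamma_k$ be the infimum of those $\gamma\ge1$ for which every directed
multigraph has a $\gamma$-stable $k$-coloring, with $\gamma_k=\infty$ if there
are none. A finite infimum is attained, since each graph has finitely many
colorings and the inequalities defining $\gamma$-stability are non-strict.

\begin{propn}\label{prop:threshold}
We have $\gamma_2=\infty$. For even $k\ge4$ we have $\gamma_k=\frac{k}{k-2}$, and
for odd $k\ge3$ we have $\frac{k+1}{k-1}\le\gamma_k\le\frac{k}{k-2}$.
\end{propn}

\begin{proof}
The upper bounds follow from Proposition~\ref{prop:alg}. For the lower bounds,
let $r=\lceil k/2\rceil<k$. The tournament $T_{2r+1}$ has more than $k$ vertices,
so each of its $k$-colorings has a conflict. Its outdegrees equal $r$, so
by~\eqref{eq:small} it has no $\gamma$-stable $k$-coloring when $\gamma(r-1)<r$.
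\hfill$\square$
\end{proof}

\section{Strictly stable colorings}

This section concerns undirected graphs. For $k\ge3$, the positive instances in
the reduction of~\cite{KPR13} already have strictly stable colorings that are
proper. For $k=2$ that cannot be expected, because bipartite graphs are easy to
color. We show that one can come arbitrarily close to it at every vertex.

\begin{theorem}\label{thm:strict}
For every $0<\varepsilon<1/2$, it is NP-hard to distinguish the following two
cases for an undirected graph with no isolated vertices.
\begin{enumerate}
\item[(a)] Some $2$-coloring $c$ has $\mu_c(v)\ge(1-\varepsilon)d(v)$ for all $v$.
\item[(b)] Every $2$-coloring $c$ has $\mu_c(v)\le d(v)/2$ for some $v$. That is,
no $2$-coloring is strictly stable.
\end{enumerate}
\end{theorem}

\begin{proof}
We name the colors $\pm1$ and fix an integer $M\ge2$ with $1/(2M)\le\varepsilon$.
We reduce from a problem with $\pm1$-valued variables and two kinds of
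constraints. An \emph{inequality} $x\ne y$ is satisfied, both strongly and
weakly, when it holds. A \emph{vote} $(x_0;x_1,\dots,x_M)$ is \emph{strongly}
satisfied if at most one of $x_1,\dots,x_M$ differs from $x_0$, and \emph{weakly}
satisfied if at least one of them equals $x_0$. A variable may occur more than
once in a constraint.

\begin{lemma}\label{lem:votes}
It is NP-hard to distinguish instances in which all constraints can be strongly
satisfied from instances in which they cannot all be weakly satisfied.
\end{lemma}

\begin{proof}
A function $f:\{\pm1\}^n\to\{\pm1\}$ is a \emph{polymorphism} if the following
holds for both kinds of constraints: whenever each of the $n$ columns of a matrix
satisfies the constraint strongly, applying $f$ to the rows gives a tuple that
satisfies it weakly. We use two known facts.
\begin{enumerate}
\item[(i)] A promise problem of this form is NP-hard if no polymorphism is
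constant and, for some $C$, every polymorphism depends on at most $C$
coordinates. See~\cite[Section~5]{BBKO21}, which extends~\cite{AGH17}.
\item[(ii)] For each $M$ there is a $C$ with the following
property~\cite{Simon83}. If at every input fewer than $M$ single-coordinate flips
change the value of a Boolean function, then the function depends on at most $C$
coordinates.
\end{enumerate}
The idea of bounding the sensitivity of polymorphisms also appears in Guruswami
and Sandeep~\cite{GS20}.

Let $f$ be a polymorphism. The inequality constraint gives $f(-a)=-f(a)$, so $f$
is not constant. Suppose that at some input $a$ there are $M$ distinct
coordinates, each of whose flips changes $f$. Form the matrix whose rows are $a$
and these $M$ flipped inputs. Every column satisfies the vote strongly, but the
values of $f$ on the rows do not satisfy it weakly. So there is no such $a$, and
(ii) and (i) prove the lemma. \hfill$\square$
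\end{proof}

Given an instance, we create a vertex for each variable that occurs in it. For an
inequality $x\ne y$, we join $x$ to $y$ by a path with two new inner vertices. A
\emph{copy} of $x$ is a new vertex that is joined to $x$ by a path with one new
inner vertex, and that has $2M-2$ new neighbors of degree one. For a vote
$(x_0;x_1,\dots,x_M)$, we make $M$ copies of $x_0$ and one copy of each of
$x_1,\dots,x_M$, and we join all of them to a new \emph{vote vertex}. Copies and
vote vertices have degree $2M$.

Suppose that an assignment satisfies all constraints strongly. Give each variable
and its copies the assigned value, color all paths and pendant edges properly,
and give each vote vertex the color opposite to its $x_0$. Every monochromatic
edge joins a vote vertex to a copy of its single dissenting entry. These edges
form a matching on vertices of degree $2M$, so (a) holds.

Conversely, suppose that the graph has a strictly stable $2$-coloring. A strictly
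stable vertex of degree two differs from both of its neighbors. Hence all
inequalities hold, and each copy has the color of its variable. If some vote were
not weakly satisfied, its vote vertex would have $M$ neighbors of each color and
would not be strictly stable. So (b) holds whenever the constraints cannot all be
weakly satisfied. \hfill$\square$
\end{proof}

Neither side of this gap can be improved unless $\mathrm{P}=\mathrm{NP}$. With
$\varepsilon=0$, case (a) says that the graph is bipartite, and a coloring with
$\mu_c(v)\ge d(v)/2$ for all $v$ can always be found in polynomial
time~\cite{KPR13}. In particular, $1/2$ is then the best constant approximation
ratio for maximizing $\min_v\mu_c(v)/d(v)$ over $2$-colorings.

\section{Stable colorings in directed graphs}

For two colors, the reduction of~\cite{KPR13} uses a directed triangle, which has
no stable coloring on its own but can be stabilized by edges to the rest of the
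graph. We show that \emph{any} multigraph without a $\gamma$-stable coloring can
play this role. We therefore get hardness all the way up to $\gamma_k$, even for
those $k$ where its value is unknown.

\begin{theorem}\label{thm:dichotomy}
Let $k\ge2$, and let $\gamma\ge1$ be rational. If $\gamma\ge\gamma_k$, every
directed multigraph has a $\gamma$-stable $k$-coloring. If $\gamma<\gamma_k$,
deciding whether a directed multigraph has one is NP-complete, even when
outdegrees are bounded by a constant depending on $k$ and $\gamma$.

In particular, for even $k\ge4$ the problem is NP-complete when
$\gamma<\frac{k}{k-2}$, and a $\gamma$-stable $k$-coloring can be found in
polynomial time when $\gamma\ge\frac{k}{k-2}$.
\end{theorem}

\begin{proof}
Membership in NP is immediate, and by Section~3 only the hardness remains. Let
$\gamma<\gamma_k$, and fix a multigraph $H$ with no $\gamma$-stable $k$-coloring.

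Our graph contains one copy of $T_k$, called the \emph{palette}, whose vertices
$r_1,\dots,r_k$ have no other outgoing edges. Put $h=\lfloor k/2\rfloor$. Then
$\gamma(h-1)<h$: this is trivial for $h=1$, and otherwise
$\gamma<\frac{k}{k-2}\le\frac{h}{h-1}$. By~\eqref{eq:small}, the palette vertices
are all $\gamma$-stable exactly when their colors are distinct. After renaming
colors, we may assume throughout that $r_i$ has color $i$.

A \emph{gadget on} a vertex $z$ is a set of new vertices together with their
outgoing edges, each of which ends in the gadget, in the palette, or at $z$.
Attaching a gadget does not affect the payoff of any existing vertex. The gadget
\emph{accepts} color $a$ if, when $z$ has color $a$, the new vertices can be
colored so that they are all $\gamma$-stable.

\begin{lemma}\label{lem:filter}
For any two distinct colors $a$ and $b$, there is a gadget that accepts $a$ and
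does not accept $b$.
\end{lemma}

\begin{proof}
Define the \emph{excess} of a vertex $v$ under a coloring $c$ by
\[
  e_c(v)=\max_{j\ne c(v)}\bigl(d(v)-n_j(v)\bigr)-\gamma\mu_c(v),
\]
so that $v$ is $\gamma$-stable exactly when $e_c(v)\le0$. In $H$, let
$D=\min_c\max_v e_c(v)$, and let $c^*$ attain the minimum. By the choice of $H$
we have $D>0$. So there are positive integers $N$ and $t$ with
\begin{equation}\label{eq:window}
  (\gamma-1)(k-1)^2\;<\;\frac{ND}{t}\;\le\;(\gamma-1)k(k-1)+k.
\end{equation}
Replace each edge of $H$ by $N$ parallel edges, which multiplies every excess by
$N$. Then give each vertex of $H$ another $k(k-1)t$ edges into the palette. A
\emph{wiring} is a choice of heads for these extra edges. It is \emph{good} if
the vertices of $H$ can then be colored so that they are all $\gamma$-stable.

First let every vertex send $(k-1)t$ extra edges to each $r_j$. This raises the
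payoff of every color by $(k-1)^2t$. So under every coloring, some vertex has
excess at least $ND-(\gamma-1)(k-1)^2t$, which is positive by~\eqref{eq:window}.
This wiring is not good.

Next let every vertex $v$ send $kt$ extra edges to each $r_j$ with $j\ne c^*(v)$.
This raises the payoff of color $c^*(v)$ by $k(k-1)t$, and that of every other
color by $k(k-2)t$. So under $c^*$, every excess is at most
\[
  ND+k(k-2)t-\gamma k(k-1)t\;=\;ND-(\gamma-1)k(k-1)t-kt\;\le\;0.
\]
This wiring is good.

Now pass from the second wiring to the first by changing one head at a time. At
some step, moving the head of one edge from $r_{a'}$ to $r_{b'}$ turns a good
wiring into one that is not good. Take the wiring at that step and let this edge
end at $z$ instead. Payoffs depend only on the colors of the heads, so the
resulting gadget accepts $a'$ and does not accept $b'$. Finally, take a
permutation $\sigma$ of the colors with $\sigma(a')=a$ and $\sigma(b')=b$. For
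every $j$, redirect the edges of the gadget that end at $r_j$ to
$r_{\sigma(j)}$. \hfill$\square$
\end{proof}

To \emph{pin} a vertex $z$ to color $a$, we attach to it one gadget from
Lemma~\ref{lem:filter} for each $b\ne a$. These gadgets can all be made
$\gamma$-stable if and only if $z$ has color $a$. Their size depends only on $k$
and $\gamma$, and they add no outgoing edges to $z$.

We reduce from set splitting. Each $x\in X$ becomes a vertex with no outgoing
edges, which is always $\gamma$-stable. For each $x\in X$ and each color $j\ge3$,
add a vertex pinned to $j$ whose only edge goes to $x$. By~\eqref{eq:small}, these
vertices are all $\gamma$-stable exactly when $X$ uses only colors $1$ and $2$.

Let $Q=\lfloor2\gamma(k-1)\rfloor\ge2(k-1)$. For each triple and each
$a\in\{1,2\}$, add a vertex $z$ pinned to $a$. Give it one edge to each member of
the triple, two edges to each $r_j$ with $j\ne a$, and $Q-2(k-1)$ edges to $r_a$.
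Then $d(z)=Q+3$, and every color other than $a$ pays at most $Q+1$.

If the whole triple has color $a$, then $z$ has payoff $2(k-1)$, while every other
color pays exactly $Q+1>2\gamma(k-1)$. So $z$ is not $\gamma$-stable. Otherwise
$\mu_c(z)\ge2(k-1)+1$, so $\gamma\mu_c(z)\ge Q+1$ and $z$ is $\gamma$-stable.

Thus a coloring of $X$ extends to a $\gamma$-stable coloring of the whole graph
if and only if it uses only colors $1$ and $2$ and leaves no triple
monochromatic. The graph has linear size and bounded outdegree. \hfill$\square$
\end{proof}

The gadgets above use parallel edges. The next theorem shows that the majority
guarantee of Proposition~\ref{prop:alg} marks an exact boundary even without
them.

\begin{theorem}\label{thm:majority}
For every even $k\ge4$ and every rational $0<\beta<2/k$, deciding whether a
simple directed graph has a $\beta$-majority $k$-coloring is NP-complete.
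\end{theorem}

\begin{proof}
Membership in NP is immediate. Put $h=k/2$, and call $v$ \emph{content} if it has
at most $\beta d(v)$ conflicts. Since $\beta h<1$, a vertex of outdegree at most
$h$ is content exactly when it has no conflicts. So a copy of $T_k$ again serves
as a palette, and we may assume that $r_i$ has color $i$.

Given a set $S$ of existing vertices and an integer $s\ge0$, we build a
\emph{test gadget} for $(S,s)$. As $\beta h<1$, there is a positive integer $N$
with $\beta(Nh+|S|)\le N$. As $0<\beta<1$, there is then an integer $t\ge0$ with
\[
  \lfloor\beta(Nh+|S|+t)\rfloor=N+s.
\]
Take $N$ new copies of $T_{k+1}$ that share one vertex $v$ and are otherwise
disjoint. Add edges from $v$ to all of $S$ and to $t$ new sinks. Then $v$ is
content exactly when it has at most $N+s$ conflicts.

We claim that the new vertices can all be made content if and only if some color
occurs at most $s$ times in $S$. Suppose that they are all content. Each copy of
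$T_{k+1}$ contains a monochromatic edge. Its tail must be $v$, because the other
vertices of the copy have outdegree $h$. This accounts for $N$ conflicts of $v$,
so the color of $v$ occurs at most $s$ times in $S$. Conversely, give $v$ such a
color, and give the new sinks another one. In each copy, give the remaining $k$
vertices distinct colors, placing the color of $v$ on an out-neighbor of $v$. Then
$v$ has at most $N+s$ conflicts, and the other new vertices have none. This proves
the claim.

The test with $S=\{x\}\cup\{r_i:i\ne j\}$ and $s=0$ says exactly that $x$ does not
have color $j$. So we can restrict any sink to any chosen set of colors. Given an
instance of set splitting, make each $x\in X$ a sink restricted to $\{1,2\}$. For
each color $j$, make a set $S_j$ of three sinks restricted to $\{j\}$. For each
triple $e$ and each $a\in\{1,2\}$, add the test with
$S=e\cup\bigcup_{j\ne a}S_j$ and $s=2$. It says exactly that not all of $e$ has
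color $a$. Hence the graph has a $\beta$-majority $k$-coloring if and only if the
triples can be split. The graph is simple, and each test has constant size.
\hfill$\square$
\end{proof}

Our last theorem shows that approximate equilibria remain hard to find in simple
graphs when an exact equilibrium is promised. Its new content is the case $k=2$.
The case $k\ge3$ is close to the hardness result of~\cite{BBHY18} described in
Section~1.1, and we give its short proof to cover all $k$.

\begin{theorem}\label{thm:gap}
Let $k=2$ and $1\le\gamma<7$, or let $k\ge3$ and
$1\le\gamma<1+1/\lfloor k/2\rfloor$. It is NP-hard to distinguish simple directed
graphs that have a stable $k$-coloring from those that have no $\gamma$-stable
$k$-coloring.
\end{theorem}

\begin{proof}
The two ranges need different reductions.

\noindent\emph{1)} $k\ge3$:
We reduce from proper $k$-coloring. Keep the vertices of the input graph as sinks.
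Replace each edge $\{u,v\}$ by a new copy of $T_k$, in which $k-1$ vertices have
an edge to $u$ and the last has an edge to $v$. If $c(u)=c(v)$, the copy cannot be
colored without conflicts. If $c(u)\ne c(v)$, it can: give the last vertex the
color $c(u)$, and give the others the remaining colors. All outdegrees are at most
$r=\lfloor k/2\rfloor+1<k$, and $\gamma(r-1)<r$. By~\eqref{eq:small}, the stable
colorings and the $\gamma$-stable colorings are both exactly those without
conflicts.

\noindent\emph{2)} $k=2$:
We reduce from label cover. An instance is a bipartite graph with parts $U$ and
$V$, in which all vertices of $V$ have the same positive degree, together with a
map $\pi_{uv}:\Sigma\to\Sigma'$ for each edge $uv$. A labeling $\lambda$ satisfies
$uv$ if $\pi_{uv}(\lambda(u))=\lambda(v)$. For every $\eta>0$ there are finite
sets $\Sigma,\Sigma'$ for which it is NP-hard to distinguish instances where all
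edges can be satisfied from those where at most an $\eta$ fraction
can~\cite{ALMSS98,Raz98}. We set
\[
  \theta=\frac{2}{1+\gamma}>\frac14,\qquad
  \ell=\Bigl(\theta-\frac14\Bigr)^{-2},\qquad
  \eta=\frac{1}{25\,\ell^2}.
\]

Our graph has a distinguished vertex $\top$. A vertex is \emph{true} if it has the
color of $\top$, and \emph{false} otherwise. A \emph{literal} is a vertex $x$ or
its negation $\neg x$. To make a vertex $g$ a \emph{gate} on a list of literals,
we add a directed path from $g$ to $x$ of length two for each entry $x$, and of
length three for each entry $\neg x$. The inner vertices are new, so the graph is
simple. They have outdegree one, so by~\eqref{eq:small} they must differ from
their successors, and we always color them this way.

The payoff of $g$ is then the number of entries that have the same truth value as
$g$. Hence $g$ is stable exactly when at least half of its entries agree with it,
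and $\gamma$-stable exactly when at least a $\theta/2$ fraction do. For a gate
with two entries, both conditions say that it agrees with at least one entry. We
use gates in two standard ways.
\begin{itemize}
\item The \emph{AND} of $m$ literals is a gate on those literals and $m$ copies of
$\neg\top$. It is stable when its value is their conjunction. If it is
$\gamma$-stable and true, then at least $\theta m$ of the literals are true.
\item The \emph{OR} of two literals is a gate on just those two. A longer OR is a
chain of such gates, the OR of one literal is that literal, and the empty OR is
$\neg\top$. These gates are stable when their values are the disjunctions. If they
are $\gamma$-stable and the output is true, then some input is true.
\end{itemize}

The \emph{selector gadget} consists of four \emph{outputs} $g_1,\dots,g_4$ and two
further vertices $y,z$. They are gates on the following lists:
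\[
\begin{array}{lll}
  g_1:(y,\neg\top),\quad & g_3:(\neg y,\neg\top),\quad & y:(\neg g_2,\,g_4),\\[2pt]
  g_2:(z,\neg\top),\quad & g_4:(\neg z,\neg\top),\quad & z:(g_1,\,\neg g_3).
\end{array}
\]

\begin{lemma}\label{lem:selector}
If a selector gadget is $\gamma$-stable, at most one of its outputs is true. For
each $i$, it has a stable coloring in which $g_i$ is true.
\end{lemma}

\begin{proof}
A true output requires its first entry to be true. So at most one of $g_1,g_3$ is
true, and at most one of $g_2,g_4$. Suppose that one of each pair is true. The
gates $g_1,g_3$ then give $y=g_1$, and the gates $g_2,g_4$ give $z=g_2$. Both
entries of $y$ equal $g_4$, and both entries of $z$ equal $g_1$, so $y=g_4$ and
$z=g_1$. Hence $g_2=g_4$, a contradiction.

For the second claim, make $g_i$ the only true output. For $i=1,2,3,4$, let
$(y,z)$ be (true, true), (false, true), (false, false) and (true, false),
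respectively. In each case every gate agrees with one of its two entries.
\hfill$\square$
\end{proof}

The rest of the construction follows a familiar pattern. It encodes labels by the
long code~\cite{BGS98}, here over four symbols, and compares several neighbors of
a vertex at once, as in~\cite{Feige98}. For each $u\in U$ and each function
$f:\Sigma\to\{1,2,3,4\}$, make a selector gadget with outputs $g_{u,f,i}$. For
each $a\in\Sigma$, let $x_{u,a}$ be the AND of the vertices $g_{u,f,f(a)}$ over
all $f$. For each $v\in V$ and each ordered $4$-tuple $(u_1,\dots,u_4)$ of its
neighbors, with repetitions allowed, build the \emph{check}
\[
  \mathop{\mathrm{OR}}_{b\in\Sigma'}\;\;
  \mathop{\mathrm{AND}}_{1\le i\le4}\;\;
  \mathop{\mathrm{OR}}_{a:\,\pi_{u_iv}(a)=b}\;x_{u_i,a}.
\]
Finally, make $\top$ itself the AND of all the checks. The graph has polynomial
size.

Suppose that $\lambda$ satisfies all edges. Using Lemma~\ref{lem:selector}, color
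the selector for $(u,f)$ stably with $g_{u,f,f(\lambda(u))}$ true. Give the AND
and OR gates other than $\top$ their Boolean values. Then every $x_{u,\lambda(u)}$
is true, so every check is true, and $\top$ is stable as well.

Conversely, take a $\gamma$-stable coloring, and let $\Lambda(u)$ be the set of
those $a$ for which $x_{u,a}$ is true. We first bound $m=|\Lambda(u)|$. By
Lemma~\ref{lem:selector}, the selector for $(u,f)$ has at most one true output.
Let $\varphi(f)$ be its index, or $1$ if there is none. For a uniformly random
$f$, every $a\in\Lambda(u)$ satisfies $\Pr[f(a)=\varphi(f)]\ge\theta$. Let $X_i$
count the $a\in\Lambda(u)$ with $f(a)=i$. This variable has mean $m/4$ and
variance $3m/16$, so
\[
  \Bigl(\theta-\frac14\Bigr)m
  \;\le\;\mathbb{E}\Bigl[X_{\varphi(f)}-\frac m4\Bigr]
  \;\le\;\Bigl(\sum_{i=1}^4\mathrm{Var}\,X_i\Bigr)^{1/2}
  \;\le\;\sqrt m .
\]
Therefore $|\Lambda(u)|\le\ell$ for every $u$.

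The vertex $\top$ is true and $\gamma$-stable, so more than a quarter of the
checks are true. A true check contains a true AND. Since $4\theta>1$, at least two
of the four inputs of that AND are true. So two of the four sets
$\pi_{u_iv}(\Lambda(u_i))$ intersect. Now choose $v\in V$ uniformly, and choose
two neighbors $u,u'$ of $v$ independently and uniformly. By a union bound over the
six pairs of positions in a check,
\[
  \Pr\bigl[\pi_{uv}(\Lambda(u))\cap\pi_{u'v}(\Lambda(u'))\ne\emptyset\bigr]
  \ge\frac1{24}.
\]
Label each $u\in U$ by a random element of $\Lambda(u)$. Independently, label each
$v\in V$ by $\pi_{u'v}(a')$, for a random neighbor $u'$ and a random
$a'\in\Lambda(u')$. When a set is empty, use an arbitrary label. The expected
fraction of satisfied edges is at least $1/(24\ell^2)>\eta$. Hence an instance in
which at most an $\eta$ fraction of the edges can be satisfied yields a graph with
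no $\gamma$-stable $2$-coloring. \hfill$\square$
\end{proof}

\section{Discussion and open problems}

We have found the exact extent of the hardness of stable colorings in directed
multigraphs with an even number of colors, and the optimal gap for strictly stable
$2$-colorings of undirected graphs. Three questions are left open.

First, we have not determined $\gamma_k$ for odd $k$. The conjecture of
Kreutzer~et~al.~\cite{KOSZW17}, if it holds for multigraphs, would give
$\gamma_3=2$. Second, Theorem~\ref{thm:dichotomy} uses parallel edges. For simple
directed graphs and $k\ge3$, our results on $\gamma$-stability leave open the
range $1+1/\lfloor k/2\rfloor\le\gamma<k/(k-2)$, which has length $O(1/k^2)$.
Third, we do not know whether the constant $7$ in Theorem~\ref{thm:gap} is
optimal. It comes from the four outputs of the selector gadget, and it would be
interesting to know whether there are such gadgets with more outputs.

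\end{document}
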